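\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\del}{\delta}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Rad}{\mathcal R}

\title{Optimal Realisation-Level Privacy Filters\\ Are Determined by $1/\del$ Records}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A realisation-level privacy filter may read the released outputs when deciding whether to halt an interaction.
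Specially constructed processes show that this can help, but the utility of the best such filter has remained unknown.
We determine it, against adaptive analysts, for every family of locally private mechanisms and for Gaussian mechanisms on databases of any size, provided that each release is small relative to the budget.

In the local model, the best $(\eps,\del)$ filter on an arbitrarily large domain runs for as long as it takes an analyst to push the realised loss past $2\eps$ on a worst-case set of at most $1/\del$ records.
Our upper and lower bounds differ by a factor $O((\log\log(1/\del))^2)$, whatever the domain, the number of mechanisms or the output dimension.
For scalar Gaussian queries, the gain over mechanism-level filtering is governed by the regret of online learning after $\log(1/\del)$ rounds.
For Boolean queries of Littlestone dimension $d$ on $n$ records, the factor $\log(1/\del)$ of advanced composition becomes $\Theta(\min\{\log(1/\del),\,d+n\eps\})$.

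Finally, for an arbitrary local process with fixed requests, a filter that watches only $O(e^\eps/\del)$ random pairs of inputs outlasts, with high probability, every $(\eps,\del')$-valid filter with $\del'\ll e^{-2\eps}\del^2$.
\end{abstract}

\section{Introduction}

A privacy filter halts an adaptive interaction before a differential privacy (DP) budget is exceeded.
If each release adds privacy loss of standard deviation $\Delta$, standard filters allow about $\eps^2/(\Delta^2\log(1/\del))$ releases.
The logarithm insures against a rare event: on a typical run, the loss between two given databases needs about $\eps^2/\Delta^2$ rounds to reach $\eps$.
A filter that reads the outputs might hope to avoid paying for this insurance.

Taylor, Vippathalla and Coon \cite{TVC26b} classify filters by what they read: the specification alone, the instantiated mechanisms, or the whole realised interaction.
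They construct processes that separate these three levels.
They leave open what the best filter at each level achieves, on which processes more information helps, and whether a short summary of the interaction is enough.
We therefore ask: \emph{for a given family of mechanisms, how many releases can the best filter allow?}

The difficulty is that the filter does not know which pair of databases the analyst is trying to distinguish.
It could watch every pair, but in a large domain some pair is almost always unlucky.
It could watch none, and pay the full logarithm.
Neither choice is optimal in general.

Our main result is that, in the local model, a domain of any size is essentially no harder to protect than its worst $1/\del$ points.
One direction is a union bound, since a valid filter usually keeps any fixed set of far fewer than $1/\del$ losses within budget.
The substance is the converse.
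If no small set can be driven out of budget quickly, then a single long-running filter protects the entire domain, even against an analyst who tailors every request to one hidden target.

\subsection{Our Contributions}

\paragraph{Optimal utility at each information level.}
We characterise the best utility at all three levels (Theorem~\ref{thm:main}).
The result covers every family of locally private mechanisms with small per-round loss, and Gaussian mechanisms of any dimension on any number of records.
It is tight up to absolute constants at the two lower levels, and up to $O((\log\log(1/\del))^2)$ at the realisation level.
The filter that attains it is deterministic.

\paragraph{When realised outputs help.}
For scalar Gaussian queries, the answer is given by the sequential Rademacher complexity at horizon $\log(1/\del)$ (Corollary~\ref{cor:regret}).
Outputs are thus valuable to the extent that the records can be learned online from the queries.
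Their value also decays with the database size.
From about $\log(1/\del)/\eps$ records onwards, no filter improves on advanced composition by more than a constant factor.

\paragraph{A sufficient summary.}
When requests are fixed, we remove all assumptions on the mechanisms.
In the local model, tracking the likelihoods of $O(e^\eps/\del)$ randomly chosen inputs is optimal run by run, with no loss in $\eps$ and a quadratic loss in $\del$ (Theorem~\ref{thm:lottery}).

\subsection{Quantitative Summary and Proof Ideas}

Write $m=\lceil\log(1/\del)\rceil$, and express the optimal utility as $\eps^2/(\Delta^2\Lambda)$.
Table~\ref{tab:summary} gives the order of $\Lambda$.

\begin{table}[ht]
\centering
\caption{The factor $\Lambda$ for databases of $n$ records. Here $K_*$ is the exit time of Definition~\ref{def:exit} and $\Rad_m$ is the sequential Rademacher complexity. Entries marked $\dagger$ are tight up to $O(\log^2m)$, and the others up to constants (depending on $p$ in the last row).}
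\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Mechanisms & Spec/mechanism-level & Realisation-level\\
\midrule
Any family in Theorem~\ref{thm:main} & $m$ & $\min\{m,\ \eps^2/(\Delta^2K_*)+n\eps\}^\dagger$\\
Gaussian, scalar queries & $m$ & $\min\{m,\ \Rad_m^2/(m\Delta^2)+n\eps\}^\dagger$\\
Gaussian, Littlestone dimension $d$ & $m$ & $\min\{m,\ d+n\eps\}$\\
Gaussian, coordinates in $\ell_p$, $p>2$ & $m$ & $\min\{m,\ m^{1-2/p}+n\eps\}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Proof ideas.}
The filter splits each record's loss into a part explained by a small ensemble of online predictors and a residual.
It monitors the first part, and leaves the second to concentration at level $\del$.

The main step is to show that the ensemble exists.
A hidden record sends occasional signals to a Bayesian predictor, more often when the prediction is poor.
The signals look exactly like honest outputs, yet each one tends to raise the hidden record's privacy loss.
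They also carry little information, so an analyst can simulate the whole experiment with the hidden record confined to a small set fixed in advance.
If the predictor usually failed, this analyst would drive a small set out of budget, contrary to assumption.

\subsection{Related Work}

Privacy filters were introduced in \cite{RRUV16}.
Mechanism-level filters that match advanced composition are given in \cite{FZ21,WRRW23}, and the limits of exact mechanism-level accounting are studied in \cite{RHL26,TKRH26}.
Target charging \cite{CL23} saves budget on predictable outputs, a different source of gain from the one studied here.

The closest works are those that track realised losses.
Pan \cite{Pan23} gives a filter for pure local DP that monitors every pair of inputs.
Taylor et al.\ \cite{TVC26a} give an $(\eps,\del)$ filter that also monitors every neighbouring pair, and evaluate it numerically for Gaussian noise on two databases.
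Their later paper \cite{TVC26b} supplies our model and utility measure.
None of these characterises the utility of the best $(\eps,\del)$ realisation-level filter.

Our tools come from several places.
Sequential Rademacher complexity is due to \cite{RST15}.
Fractional covers, their construction from learners that update at random times, and chaining with them come from \cite{ABD21,BDR21}.
Those papers bound covers of scalar classes by shattering dimensions; we need covers of function-valued classes, obtained from a hypothesis on small subsets only.
Our simulation step uses one-shot channel simulation \cite{HJMR10,LE18}.
The sampling argument in Theorem~\ref{thm:lottery} is the one that yields stable lotteries in committee selection \cite{CJMW19}.

\section{Filters and Additive Mechanisms}

\subsection{Privacy Filters}

We use the model of \cite{TVC26b}.
In round $t$ the analyst submits a request, chosen from the transcript so far by a strategy $\mathcal A$, and a mechanism releases $Y_t$.
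The law of the interaction on database $x$ is $P_x$, and $L^{(t)}(x,x')$ is the log-likelihood ratio of the first $t$ rounds.

A \emph{filter} is a bounded random time $T$, the number of releases.
The event $\{T\ge t\}$ is decided before $Y_t$ is drawn, and without access to the database.
A \emph{spec-level} filter uses only independent coins.
A \emph{mechanism-level} filter may also use the first $t$ mechanisms.
A \emph{realisation-level} filter may further use the requests and $Y_1,\dots,Y_{t-1}$.
In proofs, we let the interaction continue unseen after $T$.

A filter is \emph{$(\eps,\del)$-valid} if the stopped transcript is $(\eps,\del)$-DP for every strategy.
The stopped transcript has log-likelihood ratio $L^{(T)}$, so it suffices that $P_x(L^{(T)}(x,x')>\eps)\le\del$ for all neighbours $x\sim x'$.
Utility is the $\del$-clipped mean
\[
U_\del(T)=\inf_{x,\mathcal A}\ \frac1{1-\del}\sum_{t\ge1}\bigl(P_x(T\ge t)-\del\bigr)_+ .
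\]
Let $U_S\le U_M\le U_R$ be its suprema over valid filters that use at most spec-, mechanism- and realisation-level information.

\subsection{Additive Mechanisms}

A database is a vector $x\in\mathcal D^n$ of records, and neighbours differ in one record.
The case $n=1$ is the local model.
In each round the analyst may request any $q$ from a set $\mathcal Q$.
We take $\mathcal D$ and $\mathcal Q$ finite, but no bound depends on their sizes.

\begin{definition}[Additive family]
The family $\mathcal Q$ is \emph{additive} if the output for request $q$ has law proportional to
\[
\exp\Bigl(\sum_{i=1}^n f_q(x_i,y)\Bigr)\,\nu_q(dy).
\]
\end{definition}

Fix a reference record $u_0$ and let $o=(u_0,\dots,u_0)$.
Without loss of generality $\nu_q$ is the output law on $o$, the \emph{score} $f_q(u):=f_q(u,\cdot)$ has mean zero under $\nu_q$, and $f_q(u_0)=0$.
With $\|\cdot\|$ the norm of $L^2(\nu_q)$, set
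\[
\Delta:=\max_{q,u,v}\|f_q(u)-f_q(v)\|,
\]
and assume $\Delta>0$.

\begin{definition}[Step size]
An additive family has \emph{step size} $B$ if one of the following holds.
\begin{enumerate}[label=\roman*)]
\item \textbf{Bounded case.} $|f_q(u,y)-f_q(v,y)|\le B$ for all $q,u,v,y$, and $nB\le1/2$.
\item \textbf{Gaussian case.} Each $q$ maps $\mathcal D$ to a Euclidean space, the output is $\sum_iq(x_i)+Z$ with $Z$ standard Gaussian, and the $\ell_2$-sensitivity $\Delta$ is at most $B$.
\end{enumerate}
\end{definition}

For $n=1$, additivity is no restriction: \emph{every} family of $\eps_0$-locally private mechanisms with $\eps_0\le1/4$ is additive with step size $2\eps_0$.
In the Gaussian case, the noise scale is absorbed into $q$.

\subsection{The Exit Time of a Small Set}

Let $o^u$ be $o$ with its first record replaced by $u$, and recall that $m=\lceil\log(1/\del)\rceil$.

\begin{definition}[Exit time]\label{def:exit}
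For $S\subseteq\mathcal D$, let $\tau_S$ be the first $t$ at which $|L^{(t)}(o^u,o)|>2\eps$ for some $u\in S$. Define
\[
K_*:=\min_{|S|\le2^m}\ \inf_{\mathcal A}\ \E_o[\tau_S].
\]
\end{definition}

For small $\del$ we have $2^m\le1/\del$.
So $K_*$ is the worst-case lifetime of exact loss tracking on a small set of records.
It involves no optimisation over filters.

\section{Value of Realised Information}

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\subsection{Optimal Utility}

\begin{theorem}[Optimal utility at each level]\label{thm:main}
There is an absolute constant $c_0>0$ with the following property.
Consider an additive family with step size $B$, and suppose that
\begin{equation}\label{eq:regime}
0<\eps\le1,\qquad 0<\del\le c_0\eps^4,\qquad B\le c_0\eps/m .
\end{equation}
Put $K_0=\eps^2/(\Delta^2m)$ and $K_n=\eps/(n\Delta^2)$.
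Then $U_S\asymp U_M\asymp K_0$, and
\[
c\,\max\Bigl\{K_0,\ \min\Bigl\{\frac{K_*}{\log^2m},\,K_n\Bigr\}\Bigr\}
\ \le\ U_R\ \le\
C\,\max\bigl\{K_0,\ \min\{K_*,\,K_n\}\bigr\}.
\]
The lower bounds are attained by deterministic filters.
\end{theorem}

The proof occupies Appendices~\ref{app:upper}--\ref{app:filter}.
The condition on $B$ describes the regime in which advanced composition improves on basic composition.
The unbounded mechanism-to-realisation separation in \cite{TVC26b} lies outside it, since there a single release can spend the entire budget.

We always have $K_*\le C\eps^2/\Delta^2$ (Lemma~\ref{lem:restart}).
Hence realised outputs are worth at most a factor $O(\log(1/\del))$, and for $n=1$ the term $K_n$ plays no role.
For larger $n$, that term reflects the filter's uncertainty about the other records: an output that is typical for one database is a large deviation for another.
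Once $n\ge m/\eps$ we have $K_n\le K_0$, and the hierarchy collapses up to constants.

\subsection{Filtering and Online Learning}

For real-valued queries, the \emph{sequential Rademacher complexity} at horizon $s$ is
\[
\Rad_s:=\max\ \E\max_{u\in\mathcal D}\sum_{j=1}^s\xi_jq_j(u).
\]
Here the $\xi_j$ are independent uniform signs, and the outer maximum is over rules that choose $q_j\in\mathcal Q$ from $\xi_1,\dots,\xi_{j-1}$.
Up to a factor of two, this is the minimax regret of online prediction under absolute loss, with the records as hypotheses \cite{RST15}.
For two-valued queries, the \emph{Littlestone dimension} is the largest depth of a complete binary tree of queries in which every sequence of answers is given by some record.

\begin{corollary}[Value of outputs for scalar queries]\label{cor:regret}
Assume \eqref{eq:regime}, in the Gaussian case with real-valued queries.
\begin{enumerate}[label=\roman*)]
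\item Theorem~\ref{thm:main} holds with $K_*$ replaced by $\eps^2m/\Rad_m^2$. Moreover, $\log m$ may then be replaced by
\[
\kappa:=\frac{\sqrt m}{\Rad_m}\sum_{1\le 2^j\le m}\frac{\Rad_{2^j}}{2^{j/2}}\ \le\ C\log m .
\]
\item If the queries take values in $\{0,\Delta\}$ and have Littlestone dimension $d$, then
\[
U_R\asymp\frac{\eps^2}{\Delta^2\min\{\log(1/\del),\ d+n\eps\}} .
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app:regret}.
In the local model, part (i) says that $U_R/U_M$ is essentially $(m\Delta/\Rad_m)^2$, the inverse square of the normalised regret per round.
By part (ii), point queries on a domain of any size gain the full factor $\log(1/\del)$, whereas threshold queries on $1/\del$ ordered points gain only a constant.

Every intermediate power also occurs.
Fix $p>2$ and $D\ge m$.
Let the records be the vectors in $\mathbb R^D$ that have, for some $j\ge1$, exactly $j$ non-zero entries, each equal to $\pm j^{-1/p}$.
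Let the queries be $u\mapsto\Delta u_i/2$.
Then $\Rad_s=\Delta s^{1-1/p}/2$ for $s\le D$: distinct coordinates attain this value, and H\"older's inequality shows that it is the largest possible.
Thus $\kappa=O_p(1)$, and the gain for $n=1$ is $\Theta_p(\log^{2/p}(1/\del))$.
Watching every record is far worse here.
For large $D$, some record's loss exceeds $\eps$ after $O((\eps/\Delta)^{p/(p-1)})$ distinct queries, which is $o(K_0)$ as $\Delta\to0$.

\section{Beyond Small Releases}

We now allow an arbitrary data-release process.
The mechanisms may depend on past outputs and may have large or infinite privacy loss.
In exchange, we fix the requests, as the constructions of \cite{TVC26b} do.

\begin{theorem}[A random sample of pairs suffices]\label{thm:lottery}
Let the database space be finite, with every two databases neighbouring.
Fix $\eps\ge0$, $\del\in(0,1)$, a horizon $N$ and any process with fixed requests.
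There is an $(\eps,\del)$-valid filter $T$ that draws $\lceil2e^\eps/\del\rceil$ pairs of databases before the interaction, and then tracks only their likelihoods and that of one reference database.
For every $(\eps,\del')$-valid filter $T'\le N$ and every database $x$, it satisfies
\[
P_x(T'>T)\le 30\,e^{2\eps}\,\frac{\del'}{\del^2}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lottery}.
The two filters are compared on the same run, so the conclusion does not depend on a choice of utility measure.
The filter stores $O(e^\eps/\del)$ numbers, however large the domain and the horizon.

\section{Discussion and Open Problems}

For mechanisms with small per-round loss, the value of realised information is decided by two quantities: how quickly an analyst can make one of at most $1/\del$ records unlucky, and how many records the database holds.
The first can leave room for a substantial gain in the local model.
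The second removes that gain for Gaussian queries on large databases.

Several questions remain.
We do not know whether the factor $\log^2m$ in Theorem~\ref{thm:main} is ever necessary.
Our filters are obtained through the minimax theorem, and we make no claim that they can be computed efficiently.
Theorem~\ref{thm:main} concerns worst-case utility, and does not cover non-additive mechanisms on several records, such as the sparse vector technique.
Finally, it would be interesting to know whether small sets of records also determine the precision of odometers.

\appendix
\section{Supporting Results}

Except in Appendix~\ref{app:lottery}, we assume \eqref{eq:regime} with $c_0$ sufficiently small.
Since $\eps\ge\del^{1/4}$, $\del\le e^{1-m}$, $\log2<3/4$ and $\Delta\le B$,
\begin{equation}\label{eq:small}
2^m\del/\eps\le C/m,\qquad \del m^2\le C\eps^3,\qquad K_0\ge m .
\end{equation}

\subsection{Moments and Deviations}

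Let $\mathcal C_q$ be the convex hull of $\{f_q(u):u\in\mathcal D\}$, and let $\mathcal H_q=\mathcal C_q-\mathcal C_q$.
This set is convex and symmetric, it contains $\mathcal C_q$, and its elements have norm at most $\Delta$.
Put $\psi(g)=\log\int e^g\,d\nu_q$, and write $\E_g$ and $\Var_g$ for the law $e^{g-\psi(g)}\nu_q$.
The database $x$ corresponds to $g_x=\sum_if_q(x_i)$.

\begin{lemma}\label{lem:tilt}
For $h\in\mathcal H_q$ and $g\in(n+\frac1{2B})\mathcal H_q$,
\[
\tfrac18\|h\|^2\le\Var_g(h)\le8\|h\|^2,\qquad \int h^4\,d\nu_q\le3B^2\|h\|^2 .
\]
Consequently, for every database $x$ and $|\theta|\le1/(2B)$,
\begin{equation}\label{eq:mgf}
|\E_{g_x}h|\le8n\Delta^2,\qquad
\psi(g_x+\theta h)-\psi(g_x)-\theta\,\E_{g_x}h\le4\theta^2\|h\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
In the bounded case $|h|\le B$ and $|g|\le1$, so the tilted density lies in $[e^{-2},e^2]$.
In the Gaussian case $h$ is linear in the noise, and tilting only shifts the mean.
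This gives the first display.
For \eqref{eq:mgf}, the derivative of $\theta\mapsto\E_{\theta g_x}h$ on $[0,1]$ is a covariance of size at most $8\|g_x\|\|h\|$, and the second derivative of $\theta\mapsto\psi(g_x+\theta h)$ is a variance.
\end{proof}

Write $F_t(u)=\sum_{i\le t}f_{q_i}(u,Y_i)$. By Jensen's inequality and \eqref{eq:mgf},
\begin{equation}\label{eq:FL}
F_t(u)-4t\Delta^2\le L^{(t)}(o^u,o)\le F_t(u).
\end{equation}
When the database is $x$ and $h_i\in\mathcal H_{q_i}$, write $\widehat h_i=h_i(Y_i)-\E_{g_x}h_i$.

\begin{lemma}\label{lem:dev}
Let $\pi$ be a law on a finite set of indices $\omega$, and let each $h_i^\omega\in\mathcal H_{q_i}$ be determined before $Y_i$ is drawn.
Fix $R,z>0$.
With $P_x$-probability at least $1-e^{-z}$, the following holds simultaneously for all $t$ and all index sets $G$.
If $\pi(G)\ge e^{-z}$ and $\sum_{i\le t}\|h_i^\omega\|^2\le R^2$ on $G$, then
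\[
\E_{\omega\sim\pi}\Bigl[\sum_{i\le t}\widehat h^{\,\omega}_i\Bigm|G\Bigr]\le6R\sqrt z+4Bz .
\]
\end{lemma}

\begin{proof}
Let $\eta=\min\{\sqrt z/R,1/(2B)\}$.
By \eqref{eq:mgf}, the process $\E_\pi\exp\bigl(\sum_{i\le t}(\eta\widehat h^{\,\omega}_i-4\eta^2\|h_i^\omega\|^2)\bigr)$ is a supermartingale.
By Ville's inequality, it stays below $e^z$ with probability at least $1-e^{-z}$.
Restricting to $G$ and applying Jensen's inequality bounds the conditional mean by $2z/\eta+4\eta R^2$.
\end{proof}

\subsection{Exit Times}

By the triangle inequality, there are a request $q_*$ and a record $v_*$ such that $f=f_{q_*}(v_*)$ has norm $\gamma\in[\Delta/2,\Delta]$.
Fix them, and abbreviate $\psi(\theta f)$ to $\psi(\theta)$. Then
\begin{equation}\label{eq:psi}
\psi(0)=\psi'(0)=0,\qquad \gamma^2/8\le\psi''\le8\gamma^2\quad\text{on }[0,\,n+1/(2B)].
\end{equation}

\begin{lemma}\label{lem:restart}
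\begin{enumerate}[label=\roman*)]
\item For every strategy, every $k$ and every $S$ with $|S|\le2^m$,
\[
P_o\Bigl(\max_{t\le k}\max_{u\in S}|L^{(t)}(o^u,o)|>4\eps\Bigr)\le k/K_* .
\]
\item If $q_*$ is repeated $l_*=\lceil64\eps^2/\gamma^2\rceil$ times, then $P_o(|L^{(l_*)}(o^{v_*},o)|>4\eps)\ge1/32$. In particular, $K_*\le C\eps^2/\Delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call the probability $p$, and restart the strategy every $k$ rounds.
The runs are independent, and a loss that moves by more than $4\eps$ cannot stay in $[-2\eps,2\eps]$.
Hence $K_*\le k/p$.

(ii) Let $X$ be the difference of two independent copies of the loss.
Then $\E X^2=2l_*\gamma^2$ and, by Lemma~\ref{lem:tilt}, $\E X^4\le3(\E X^2)^2+48l_*B^2\gamma^2\le4(\E X^2)^2$.
The Paley--Zygmund inequality gives $P(|X|>8\eps)\ge1/16$.
On this event, one of the copies exceeds $4\eps$ in absolute value.
The bound on $K_*$ now follows from (i).
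\end{proof}

\subsection{Consequences of Validity}

\begin{lemma}\label{lem:breach}
If $T$ is valid and $x\sim x'$, then $P_x\bigl(\max_{t\le T}|L^{(t)}(x,x')|>2\eps\bigr)\le4\del/\eps$.
\end{lemma}

\begin{proof}
Split the event into $G_+$ and $G_-$ according to the sign of the loss at its first exit.
Both are events of the stopped transcript.
Changing measure at the exit time gives $P_{x'}(G_+)\le e^{-2\eps}P_x(G_+)$.
Validity then gives $P_x(G_+)\le\del/(1-e^{-\eps})\le2\del/\eps$.
Symmetrically, $P_x(G_-)\le P_{x'}(G_-)\le2\del/\eps$.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $T$ be valid. For every strategy and every stopping time $\sigma$ of the transcript,
\[
U_\del(T)\le C\Bigl(\E_o\sigma+\frac{\eps^2}{\Delta^2}P_o(\sigma\le T)+K_0\Bigr).
\]
\end{lemma}

\begin{proof}
Modify the strategy to repeat $q_*$ after time $\sigma$. This leaves the right-hand side unchanged.

Suppose that $T\ge t$ and $\sigma\le t/2$.
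Then either the event of Lemma~\ref{lem:breach} occurs for $(o,o^{v_*})$, or the loss moves by at most $4\eps$ over each of $\lfloor t/(2l_*)\rfloor$ blocks following $\sigma$.
By Lemma~\ref{lem:restart}(ii),
\begin{equation}\label{eq:tail1}
P_o(T\ge t)\le P_o(\sigma>t/2)+4\del/\eps+P_o(\sigma\le T)\,(31/32)^{\lfloor t/(2l_*)\rfloor}.
\end{equation}
Next, let $p$ and $p'$ be the densities of the first $t$ rounds under $o$ and $o^{v_*}$.
Applying validity to the event $\{T\ge t,\ \sigma\le t/2,\ p>e^\eps p'\}$ gives
\[
P_o(T\ge t,\ \sigma\le t/2)\le\del+\int_{\sigma\le t/2}\min\{p,e^\eps p'\}\le\del+2\int_{\sigma\le t/2}\sqrt{pp'} .
\]
By \eqref{eq:psi}, each repetition of $q_*$ multiplies the last integral by $e^{\psi(1/2)-\psi(1)/2}\le e^{-\gamma^2/64}$. Hence
\begin{equation}\label{eq:tail2}
P_o(T\ge t)-\del\le P_o(\sigma>t/2)+2e^{-\gamma^2t/128}.
\end{equation}
Sum \eqref{eq:tail1} over $t\le128m/\gamma^2$ and \eqref{eq:tail2} over larger $t$.
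The total is at most $2\E_o\sigma+Cl_*P_o(\sigma\le T)+C\del m/(\eps\Delta^2)$.
The last term is at most $CK_0$ by \eqref{eq:small}.
\end{proof}

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:main}: Upper Bounds}\label{app:upper}

Let $T$ be a valid filter.

\paragraph{Small sets.}
Choose $S$ with $|S|\le2^m$ and a strategy such that $\E_o\tau_S\le2K_*$.
By Lemma~\ref{lem:breach} and \eqref{eq:small}, $P_o(\tau_S\le T)\le2^m\cdot4\del/\eps\le C/m$.
Lemma~\ref{lem:tail} gives $U_\del(T)\le C(K_*+K_0)$.

\paragraph{Large databases.}
Let $k=\lceil C_1(K_0+K_n)\rceil$ for a large constant $C_1$, and put $V=k\gamma^2$.
If $V>\eps^2$, then Lemma~\ref{lem:tail} with $\sigma=0$ already gives $U_\del(T)\le Ck$.
So assume $V\le\eps^2$, and let the analyst repeat $q_*$.

Put $j=\lceil32\eps/V\rceil$, so that $j+1\le34\eps/V\le n$.
Let $x$ and $x'$ be neighbours with $j$ and $j+1$ copies of $v_*$, all other records being $u_0$.
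Write $F=F_k(v_*)$.
On $G=\{T\ge k,\ |F|\le\eps\}$, \eqref{eq:psi} gives
\[
L^{(k)}(x,x')=-F+k\bigl(\psi(j+1)-\psi(j)\bigr)\ge-\eps+jV/8\ge3\eps .
\]
Thus $P_x(G)\le4\del/\eps$ by Lemma~\ref{lem:breach}.
Also on $G$, for $C_1$ large enough,
\[
L^{(k)}(o,x)=-jF+k\psi(j)\le j\eps+4j^2V\le C\eps^2/V\le m/2 .
\]
Hence $P_o(G)\le4e^{m/2}\del/\eps\le C/m$.
By Chebyshev's inequality, $P_o(T\ge k)\le V/\eps^2+C/m$.
Lemma~\ref{lem:tail} with $\sigma=k$ gives $U_\del(T)\le Ck$.
Together with the previous paragraph, this proves the upper bound on $U_R$.

\paragraph{Mechanism-level filters.}
Now let $k=\lceil C_1K_0\rceil$ and $V=k\gamma^2$, and assume $V\le\eps^2$ as before.
If the analyst repeats $q_*$, the mechanism history is deterministic, so a mechanism-level $T$ is independent of the outputs and of the database.

Put $\theta=96\eps/V$, which is at most $1/(2B)$.
Let $Q$ be the law of $k$ independent outputs tilted by $\theta f$.
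Under $Q$, the mean of $F$ lies in $[12\eps,768\eps]$ and its variance is at most $8\eps^2$.
So $Q(8\eps\le F\le772\eps)\ge1/2$.
On this event, $L^{(k)}(o^{v_*},o)=F-k\psi(1)\ge4\eps$ and
\[
\frac{dP_{o^{v_*}}}{dQ}\ge e^{-772\,\theta\eps}\ge e^{-m/2}
\]
for $C_1$ large enough.
Lemma~\ref{lem:breach} gives $\frac12e^{-m/2}P(T\ge k)\le4\del/\eps$, so $P(T\ge k)\le C/m$.
Lemma~\ref{lem:tail} yields $U_M\le CK_0$.

\subsection{Proof of Theorem~\ref{thm:main}: From Small Sets to Predictors}\label{app:cover}

A \emph{predictor} $a$ maps each sequence $q^t=(q_1,\dots,q_t)$ to an element $a_t\in\mathcal C_{q_t}$.
Following \cite{ABD21,BDR21}, we say that the family has an \emph{$(s,r)$-cover} if, for every $k$, some finitely supported law $\pi$ on predictors satisfies
\[
\pi\Bigl\{a:\ \sum_{t\le k}\|f_{q_t}(u)-a_t\|^2\le kr^2\Bigr\}\ge e^{-s}
\qquad\text{for all }u\text{ and }q^k .
\]

\begin{proposition}\label{prop:cover}
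Let $s,l\ge1$ be integers and let $b\ge\max\{\Delta\sqrt{sl},Bs\}$.
Suppose that, for every $S$ with $|S|\le2^s$ and every strategy that issues $s$ blocks of $l$ identical requests,
\begin{equation}\label{eq:quiet}
P_o\Bigl(\max_{j\le s}\max_{u\in S}F_{jl}(u)>b\Bigr)\le\frac1{10}.
\end{equation}
Then the family has an $\bigl(s,\,Cb/(s\sqrt l)\bigr)$-cover.
\end{proposition}

We use the Poisson functional representation \cite{LE18}, in the following form.
For every law $\alpha$ on a finite set, there is a random \emph{codebook}, which contains a sequence $z_1,z_2,\dots$ in that set and whose law depends only on $\alpha$.
For every $\alpha'\ll\alpha$, there is an index $I$, determined by $\alpha'$ and the codebook, such that
\begin{equation}\label{eq:pfr}
z_I\sim\alpha',\qquad \E\log I\le\KL(\alpha'\|\alpha)+2 .
\end{equation}

\begin{proof}
Put $A=5000$, $\lambda=s/A$ and $r=A^2b/(s\sqrt l)$.
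We construct an $(s,2r)$-cover.
If $\lambda<1$ then $\Delta\le r$, and the zero predictor suffices. So assume $\lambda\ge1$.

\medskip\noindent\emph{(a) Reductions.}
A cover for horizon $kk'$ gives one for horizon $k$: repeat each request $k'$ times and average the predictions.
We may therefore take $k$ so large that $p:=\lambda/k\le1/2$, $p\Delta\le r$ and $\Delta^2\le kr^2$.

There are finitely many pairs $(u,q^k)$, and hence finitely many sets of pairs on which a predictor can succeed.
By the minimax theorem, it is enough to fix a law for a random pair $(\mathbf u,q^k)$ and to find a randomised predictor whose total squared error is at most $4kr^2$ with probability at least $e^{-s}$.

\medskip\noindent\emph{(b) The signalling experiment.}
We define a law $\mathbf P$.
Draw $(\mathbf u,q^k)$.
At time $t$, an observer knows $q^t$ and all earlier signals; call this information $\mathcal O_t$.
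The observer predicts $a_t$, with error $e_t=f_{q_t}(\mathbf u)-a_t$.
Define recursively
\[
\chi_t=\mathbf 1\Bigl\{\sum_{i<t}d_i^2\le kr^2\Bigr\},\qquad
d_t=\chi_t\,(\|e_t\|-r)_+,\qquad v_t=e_t/\|e_t\|,
\]
with $v_t=0$ if $e_t=0$.
The prediction $a_t$ minimises the differentiable convex function
\[
a\mapsto\E\bigl[\chi_t(\|f_{q_t}(\mathbf u)-a\|-r)_+^2\bigm|\mathcal O_t\bigr].
\]
Projection onto $\mathcal C_{q_t}$ does not increase this function, so $\mathcal C_{q_t}$ contains a global minimiser. We take the one of least norm.
The first-order condition is
\begin{equation}\label{eq:foc}
\E[d_tv_t\mid\mathcal O_t]=0 .
\end{equation}

With probability $p_t=pd_t/r$, the observer then receives a \emph{signal}, which is a block $y=(y_1,\dots,y_l)$ of outputs.
To define its law, put $\zeta_h(y)=l^{-1/2}\sum_ih(y_i)$.
Let $\phi_h$ be $\zeta_h$ clipped to $[-8,8]$ and then centred under $\nu_{q_t}^{\otimes l}$.
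Let $\bar\phi_t$ be the average of the function $\phi_{v_t}$, given $\mathcal O_t$ and given that a signal occurs at time $t$.
The block has density
\[
1+\frac{\phi_{v_t}(y)-\bar\phi_t(y)}{32}\in[0,2]
\]
with respect to $\nu_{q_t}^{\otimes l}$.
This choice has two properties.

First, given $\mathcal O_t$ and the occurrence of a signal, the block has law exactly $\nu_{q_t}^{\otimes l}$.
To the observer, it is a block of honest outputs from the database $o$.

Second, the block is correlated with the error.
At a signal we have $\|e_t\|>r$, so under $\nu_{q_t}^{\otimes l}$,
\[
\E\zeta_{v_t}^2=1,\qquad \E\zeta_{v_t}^4\le3+\frac{3B^2}{lr^2}\le4,\qquad
\|\zeta_{v_t}-\phi_{v_t}\|_2^2\le\frac{\E\zeta_{v_t}^4}{64}\le\frac1{16}.
\]
By \eqref{eq:foc}, $v_t$ has mean zero given $\mathcal O_t$ and a signal.
As $\zeta_h$ is linear in $h$, it follows that $\|\bar\phi_t\|_2\le1/4$.
Therefore, given $(\mathbf u,q^k)$, the past and a signal,
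\begin{equation}\label{eq:gain}
\E\,\zeta_{v_t}(y)\ge\frac{1-\frac14-\frac14}{32}=\frac1{64},\qquad \E\,\zeta_{v_t}(y)^2\le2 .
\end{equation}

Let $\mathsf F=\{\sum_td_t^2>kr^2\}$ be the failure event.
Outside $\mathsf F$, every $\chi_t$ equals one and $\sum_t\|e_t\|^2\le4kr^2$.
In all cases $\sum_td_t^2\le kr^2+\Delta^2\le2kr^2$, so
\begin{equation}\label{eq:rates}
\sum_tp_t\le\sqrt2\,\lambda,\qquad \sum_tp_t^2/p\le2\lambda .
\end{equation}

\medskip\noindent\emph{(c) The signals carry little information.}
Let $\mathbf Q$ be the law under which $(\mathbf u,q^k)$ is as before, signals occur independently with probability $p$, and blocks are drawn from $\nu_{q_t}^{\otimes l}$.
We keep the same functions $a_t$, set to zero wherever they are undefined.
Under $\mathbf Q$ they form a randomised predictor, since the observer can generate the signals alone.

The divergence between Bernoulli laws with means $p_t$ and $p$ is at most $p_t^2/p+2p$, and each block contributes at most $\log2$.
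By the chain rule and \eqref{eq:rates},
\begin{equation}\label{eq:kl}
\KL(\mathbf P\|\mathbf Q)\le5\lambda .
\end{equation}

\medskip\noindent\emph{(d) Failure makes the hidden record unlucky.}
Let $W$ be the sum of the scores $f_{q_t}(\mathbf u,y_i)$ over all outputs in all signals. Then
\[
W=\sqrt l\sum_{\text{signals}}\|e_t\|\,\zeta_{v_t}+\sqrt l\sum_{\text{signals}}\zeta_{a_t}.
\]
Consider the first term in the filtration that includes $(\mathbf u,q^k)$.
By \eqref{eq:gain}, its compensator is at least $\sqrt l\sum_tp_td_t/64$.
On $\mathsf F$, this exceeds $\sqrt l\,\lambda r/64=Ab/64$.
By \eqref{eq:gain} and \eqref{eq:rates}, its martingale part has second moment at most $2\sqrt2\,l\lambda\Delta^2$.

The second term is a martingale in the observer's filtration, with second moment at most $\sqrt2\,l\lambda\Delta^2$.
Since $l\lambda\Delta^2\le b^2/A$, Chebyshev's inequality gives
\begin{equation}\label{eq:unlucky}
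\mathbf P(\mathsf F,\ W\le b)\le1/20 .
\end{equation}

\medskip\noindent\emph{(e) An analyst can simulate the experiment on a small set.}
Let $N=\lceil30\lambda\rceil\le s$.
By \eqref{eq:rates}, there are more than $N$ signals with probability at most $1/20$.
For $j\le N$, let $X_j$ list the requests and signal times up to and including the $j$-th signal, and let $B_j$ be that signal's block.
If there is no $j$-th signal, then $X_j$ lists all requests and signal times, and $B_j$ is empty.
Let $X_0$ be empty, and let $X_{N+1}$ consist of $\mathbf u$, $q^k$ and all signal times.

Under $\mathbf Q$, the law of $X_j$ given $(X_1,B_1,\dots,X_{j-1},B_{j-1})$ depends only on $X_{j-1}$. Call it $\alpha_j(\cdot\mid X_{j-1})$.
Let $\alpha_j'$ be the corresponding conditional law under $\mathbf P$.
By \eqref{eq:kl} and the chain rule, $\sum_j\E\KL(\alpha_j'\|\alpha_j)\le5\lambda$.

Before the interaction, draw an independent codebook for $\alpha_j(\cdot\mid z)$, for every $j$ and every possible value $z$ of $X_{j-1}$.
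The analyst interacts with the database $o$ as follows.
At stage $j$, it selects the index $I_j$ that produces $X_j\sim\alpha_j'$.
If $j\le N$ and $X_j$ ends in a $j$-th signal, it submits the last request in $X_j$ exactly $l$ times and uses the outputs as $B_j$.
Once the signals are exhausted, its requests are arbitrary.
By the first property in (b), the resulting sequence $(X_1,B_1,\dots,B_N,X_{N+1})$ has the same law as under $\mathbf P$.

Given the codebooks, each tuple $(i_1,\dots,i_{N+1})$ of indices determines a record.
Let $S$ be the set of records obtained from tuples with $\sum_j\log i_j\le H:=1380\lambda$. Since $N+1\le32\lambda$,
\[
|S|\le e^{2H}\Bigl(\sum_{i\ge1}i^{-2}\Bigr)^{N+1}\le e^{2H}2^{32\lambda}\le2^s .
\]
By \eqref{eq:pfr}, $\E\sum_j\log I_j\le5\lambda+2(N+1)\le H/20$.
So $\mathbf u\in S$ with probability at least $19/20$.

For fixed codebooks, both $S$ and the strategy are fixed before any output is drawn, so \eqref{eq:quiet} applies.
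If there are $j\le N$ signals, then $W=F_{jl}(\mathbf u)$.
Therefore
\[
\mathbf P(W>b)\le\frac1{10}+\frac1{20}+\frac1{20}.
\]

\medskip\noindent\emph{(f) Conclusion.}
With \eqref{eq:unlucky}, this gives $\mathbf P(\mathsf F)\le1/4$.
By \eqref{eq:kl} and data processing, $\frac34\log(1/\mathbf Q(\mathsf F^c))\le5\lambda+\log2$.
Hence $\mathbf Q(\mathsf F^c)\ge e^{-8\lambda}\ge e^{-s}$, as required in (a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: The Filter}\label{app:filter}

Suppose that $x\sim x'$ differ in a record that is $u$ in $x$ and $v$ in $x'$.
Put $h_i=f_{q_i}(u)-f_{q_i}(v)$.
By \eqref{eq:mgf} with $\theta=-1$,
\begin{equation}\label{eq:loss}
L^{(t)}(x,x')\le\sum_{i\le t}\widehat h_i+4t\Delta^2 .
\end{equation}

\paragraph{Spec-level filter.}
Apply Lemma~\ref{lem:dev} with a single index and $z=m$.
With probability at least $1-\del$, we have $L^{(k)}\le6\Delta\sqrt{km}+4Bm+4k\Delta^2$.
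This is at most $\eps$ for $k=\lfloor cK_0\rfloor$, so $U_S\ge cK_0$.

\paragraph{Realisation-level filter.}
Let $J=\lfloor\log_2m\rfloor$.

\begin{proposition}\label{prop:filter}
Suppose that the family has a $(2^j,r_j)$-cover for each $0\le j\le J$.
Put $r_{-1}=\Delta$ and $\Gamma=\sum_{j=-1}^J2^{j/2}r_j$.
Then some deterministic valid filter has $U_\del(T)\ge k/4$, where $k=\lfloor c\min\{\eps^2/\Gamma^2,K_n\}\rfloor$.
\end{proposition}

\begin{proof}
Assume $k\ge1$.
Let $\pi_j$ be the covers for horizon $k$, and let $\pi_{-1}$ be concentrated on the zero predictor.
For $t\le k$, let $G_j(u,t)$ be the set of predictors with $\sum_{i\le t}\|f_{q_i}(u)-a_i\|^2\le kr_j^2$.
It has $\pi_j$-probability at least $e^{-2^j}$.
Define the smoothed score
\[
\widetilde F_t(u)=\E_{a\sim\pi_J}\Bigl[\sum_{i\le t}a_i(Y_i)\Bigm|G_J(u,t)\Bigr],
\]
which is a function of the transcript.
The filter permits release $t$ if and only if $t\le k$ and
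\[
|\widetilde F_i(u)|\le\eps/8\qquad\text{for all }u\in\mathcal D\text{ and }i<t .
\]
Put $\beta=\sqrt k\,\Gamma+Bm+kn\Delta^2$.
By choosing $c$ and $c_0$ small, we can make $\beta/\eps$ smaller than any given absolute constant.
By \eqref{eq:mgf}, replacing each $a_i(Y_i)$ by $\widehat a_i$ changes $\widetilde F_t(u)$ by at most $8\beta$.

\medskip\noindent\emph{Utility.}
For each $0\le j\le J$, apply Lemma~\ref{lem:dev} to $\pm(a_i-a_i')$ with $(a,a')\sim\pi_j\otimes\pi_{j-1}$.
Take $z=2^{j+1}$, $R=\sqrt k(r_j+r_{j-1})$ and $G=G_j(u,t)\times G_{j-1}(u,t)$.
The total failure probability is at most $2\sum_{j\ge0}e^{-2^{j+1}}<1/2$.
Outside this event, the conditional means telescope, and $|\widetilde F_t(u)|\le C\beta\le\eps/8$ for all $u$ and all $t\le k$.
Hence $P_x(T=k)\ge1/2$ for every database and strategy, and $U_\del(T)\ge k/4$.

\medskip\noindent\emph{Validity.}
Fix $x,x',u,v$ as in \eqref{eq:loss}.
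Apply Lemma~\ref{lem:dev} to $f_{q_i}(u)-a_i$ and to $a_i-f_{q_i}(v)$, with $a\sim\pi_J$, $z=m+2$ and $R=\sqrt k\,r_J$.
Use the sets $G_J(u,t)$ and $G_J(v,t)$ respectively.
Since $r_J\sqrt m\le C\Gamma$, with probability at least $1-\del/2$ we have
\[
\sum_{i\le t}\widehat h_i\le\widetilde F_t(u)-\widetilde F_t(v)+C\beta\qquad\text{for all }t\le k .
\]
At $t=T-1$, the right-hand side is at most $\eps/4+C\beta$.

It remains to bound the final increment.
In the bounded case, $\widehat h_T\le2B$.
In the Gaussian case, a union bound gives $\max_{t\le k}\widehat h_t\le\Delta\sqrt{2\log(2k/\del)}\le C\beta$ with probability at least $1-\del/2$.
By \eqref{eq:loss}, $L^{(T)}(x,x')\le\eps/4+C\beta\le\eps$ with probability at least $1-\del$.
\end{proof}

\paragraph{Completing the proof.}
Let $k_0=\lfloor c_1K_*\rfloor$.
By Lemma~\ref{lem:restart}(ii), we can choose an absolute $c_1\le1/10$ such that $4k_0\Delta^2\le\eps^2$.
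If $k_0<m$, then $K_*\le CK_0$ by \eqref{eq:small}, and the spec-level filter suffices.

Otherwise, for each $s=2^j\le m$, take $l=\lfloor k_0/s\rfloor$ and $b=5\eps$.
Then $b\ge\max\{\Delta\sqrt{sl},Bs\}$, and \eqref{eq:quiet} follows from \eqref{eq:FL} and Lemma~\ref{lem:restart}(i).
Proposition~\ref{prop:cover} gives covers with $r_j\le C\eps/\sqrt{2^jK_*}$.
Thus $\Gamma\le C\eps\log m/\sqrt{K_*}$.
The better of the spec-level filter and the filter of Proposition~\ref{prop:filter} attains the stated lower bound. \qed

\subsection{Proof of Corollary~\ref{cor:regret}}\label{app:regret}

Adding a constant to a query changes neither the mechanism's scores nor $\Rad_s$.
So assume $q(u_0)=0$, and hence $|q|\le\Delta$.
By convexity, $\Rad_s$ is non-decreasing. Also $\Rad_1=\Delta/2$ and $\Rad_s\le s\Delta/2$.

Given a rule for $s$ rounds and $s'\ge s$, repeat each query $l=\lfloor s'/s\rfloor$ times and follow the sign of each block sum, breaking ties by the block's first sign.
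A block sum has expected absolute value at least $\sqrt{l/2}$, by Khintchine's inequality. Therefore
\begin{equation}\label{eq:mono}
\Rad_s/\sqrt s\le2\,\Rad_{s'}/\sqrt{s'}\qquad(s\le s').
\end{equation}
This gives $\kappa\le C\log m$. Put $w=\Rad_m/\sqrt m$.

\paragraph{Upper bound in (i).}
We show that $K_*\le C\eps^2/w^2$.
By Lemma~\ref{lem:restart}(ii), we may assume $w\ge20\Delta$.
For $\ell\in\mathbb R^{\mathcal D}$, define
\[
\Phi_0(\ell)=\max_u\ell(u),\qquad
\Phi_s(\ell)=\max_q\tfrac12\bigl(\Phi_{s-1}(\ell+q)+\Phi_{s-1}(\ell-q)\bigr).
\]
Then $\Rad_m=\Phi_m(0)$, and each $\Phi_s$ is $1$-Lipschitz in the supremum norm.
Under the maximising rule, $\Phi_{m-j}(\sum_{i\le j}\xi_iq_i)$ is a martingale with increments bounded by $\Delta$.
Let $u(\xi)$ be the final maximising record.
Then $\sum_j\xi_jq_j(u(\xi))$ has mean $\Rad_m$ and variance at most $m\Delta^2$.
Let $S$ be the range of $u(\cdot)$, so that $|S|\le2^m$.

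The analyst follows this rule, repeats each query $l=\lceil100\eps^2/(mw^2)\rceil$ times, and takes $\xi_j$ to be the sign of the $j$-th block's total noise.
By \eqref{eq:regime}, $k=ml$ lies between $100\eps^2/w^2$ and $200\eps^2/w^2$.
The magnitudes of the block sums are independent of each other and of the signs.
So $F_k(u(\xi))$ has mean $w\sqrt{2k/\pi}\ge7.9\eps$ and variance at most $2k\Delta^2\le\eps^2$.
The loss is at least $F_k-k\Delta^2/2\ge F_k-\eps/4$, so it exceeds $4\eps$ with probability at least $1/2$.
Lemma~\ref{lem:restart}(i) gives $K_*\le2k$.

\paragraph{Lower bound in (i).}
Consider a strategy with $s$ blocks of length $l$.
The block noise sums are $\sqrt l\,Z_j$ for independent standard Gaussians $Z_j$.
Write $Z_j=\xi_j\int_0^\infty\mathbf 1\{|Z_j|>z\}\,dz$, and condition on everything except the signs $\xi_j$.
At level $z$, we obtain a randomised Rademacher rule with $N_z=\#\{j:|Z_j|>z\}$ rounds.
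By \eqref{eq:mono} and Jensen's inequality,
\[
\E_o\max_uF_{sl}(u)\le\sqrt l\int_0^\infty\E\,\Rad_{N_z}\,dz
\le2\sqrt l\,\Rad_s\int_0^\infty\sqrt{P(|Z_1|>z)}\,dz\le C\sqrt l\,\Rad_s .
\]
The process $\max_uF_t(u)$ is a non-negative submartingale.
Doob's inequality therefore gives \eqref{eq:quiet} with $b=C\sqrt l\,\Rad_s$.
The conditions on $b$ hold by \eqref{eq:mono} once $l$ is large.
Proposition~\ref{prop:cover} gives an $(s,C\Rad_s/s)$-cover for every $s$, and Proposition~\ref{prop:filter} applies with $\Gamma\le C\kappa w$.

\paragraph{Part (ii).}
Let $d'=\min\{d,m\}$.
A shattered tree gives $\Rad_{d'}\ge d'\Delta/2$, so $w\ge\Delta\sqrt{d'}/4$ by \eqref{eq:mono}.
The upper bound follows from part (i).

For the lower bound, we use the fractional covers of \cite{ABD21}.
For a class of Littlestone dimension $d$, every $\alpha\in(0,1)$ and every $k$, they give a law on online predictors with the following property: for every hypothesis and every sequence of length $k$, the predictor errs in at most $\alpha k$ rounds with probability at least $(\alpha/C)^d$.
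Projecting the predictions onto $\mathcal C_q$ gives $(2^j,r_j)$-covers with $r_j^2=\Delta^2\min\{1,Ce^{-2^j/d}\}$.
Hence $\Gamma\le C\Delta\sqrt{d'}$, and Proposition~\ref{prop:filter} and the spec-level filter complete the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lottery}}\label{app:lottery}

\paragraph{A filter for one pair.}
For an ordered pair $e=(x,x')$, put $H_t^e=(1-e^{\eps-L^{(t)}(x,x')})_+\in[0,1]$.
This is a convex non-increasing function of the $P_x$-supermartingale $e^{-L^{(t)}}$, so it is a $P_x$-submartingale, and $H_0^e=0$.
Its compensator
\[
A_t^e=\sum_{i\le t}\bigl(\E_x[H_i^e\mid Y_1,\dots,Y_{i-1}]-H_{i-1}^e\bigr)
\]
is non-decreasing and known before $Y_t$ is drawn.
We set its increments to zero on histories that are impossible under $x$.

For any filter $T$, the least $\del$ for which the stopped transcript satisfies the DP inequality from $x$ to $x'$ is $\E_xH_T^e$.
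By optional stopping,
\begin{equation}\label{eq:comp}
\E_xH_T^e=\E_xA_T^e .
\end{equation}
Let $\sigma_e=\max\{t\le N:A_t^e\le\del/4\}$.
By \eqref{eq:comp}, every filter that stops no later than $\sigma_e$ satisfies the inequality for $e$ with parameters $(\eps,\del/4)$.

\paragraph{The sample.}
Fix a reference database $x_0$.
For $e=(x,x')$, put $T_e=\min\{\sigma_{(x,x')},\sigma_{(x,x_0)}\}$, where $\sigma_{(x_0,x_0)}=N$.
Let $M=\lceil2e^\eps/\del\rceil$.

Suppose that $e,e_1,\dots,e_M$ are drawn independently from any one law on pairs.
On each transcript, at most one of these $M+1$ pairs stops strictly first.
By symmetry, $P_{x_0}(\min_iT_{e_i}>T_e)\le1/(M+1)$.
The minimax theorem therefore provides a law on lists $(e_1,\dots,e_M)$ such that $T=\min_iT_{e_i}$ satisfies
\[
P_{x_0}(T>T_e)\le\frac1{M+1}\qquad\text{for every fixed pair }e .
\]
This is our filter.
Its compensators are updated from the current mechanism and the likelihoods of the sampled databases and $x_0$.

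\paragraph{Validity.}
Fix $e=(x,x')$.
Given the list, the event $\{T>T_e\}$ is determined by the transcript stopped at $T_e$.
Since $T_e\le\sigma_{(x,x_0)}$,
\[
P_x(T>T_e)\le e^\eps P_{x_0}(T>T_e)+\del/4\le3\del/4 .
\]
Hence $\E_xH_T^e\le\E_xH_{\min\{T,T_e\}}^e+P_x(T>T_e)\le\del$.

\paragraph{Optimality.}
Let $T'\le N$ be $(\eps,\del')$-valid, and let $e=(y,y')$ be any pair.
If $T'>\sigma_e$, then $A^e_{T'}>\del/4$.
By \eqref{eq:comp} and Markov's inequality, $P_y(T'>\sigma_e)\le4\del'/\del$.
This is an event of the transcript stopped at $T'$, so validity of $T'$ gives $P_x(T'>\sigma_e)\le5e^\eps\del'/\del$ for every $x$.
The filter $T$ is a minimum of $2M\le6e^\eps/\del$ times of the form $\sigma_e$.
A union bound completes the proof. \qed

\end{document}
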